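# Choosing where to learn: the value of a large candidate pool in learning to cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning-to-cover problem of Jacquillat and Li, a decision-maker opens facilities over $T$ periods to obtain $m$ successes, and learns from early outcomes which candidates to select. The known regret bounds do not depend on the number $M$ of candidates. We ask what a larger pool is worth. We take $M=\Theta(m^{1+\omega})$ candidates with arbitrary features in $\mathbb R^d$, whose success is determined by an unknown linear classifier. With a target on expected coverage, the minimax regret is $\Theta\big(m^{(1-(T-1)\omega/\lfloor d/2\rfloor)/T}\big)$ whenever this exponent is positive. This is polynomially below the $m^{1/T}$ barrier faced by whitelist sampling and by deterministic policies. With guaranteed coverage, $T-1$ is replaced by $T-2$, up to a logarithmic factor. With a fixed budget and a chance constraint of level $\delta$, the regret exponent jumps from $1/T$ to zero at $M\approx m\delta^{-\lfloor d/2\rfloor}$. We extend the first result to noisy outcomes and derive tight rates under a general similarity condition. For linear classifiers, the optimal policies pilot in randomly placed clusters, each protected by a few guard facilities.

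## 1. Introduction

Before an organization deploys new facilities, it must decide how many candidates to consider. Listing a candidate and recording its features is usually cheap. Opening it is costly and irreversible, and is the only way to observe whether it succeeds. A longer list provides no additional outcome data, and once it contains enough good candidates it does not help a fully informed planner. It is thus unclear whether it should help a planner who has to learn.

**Example 1 (Trial site registries).** A sponsor needs a given number of productive trial sites within three activation rounds. It can work from its own shortlist or license a much larger registry of comparable sites. The registry is worth its price only if it reduces the number of failed activations.

**Example 2 (Pickup networks).** A parcel carrier installs lockers in existing shops over a few waves. Eligible shops far outnumber lockers. The carrier can spread its pilot over the whole market or concentrate it among similar shops.

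These problems share three elements:

- *Abundant candidates.* The pool is much larger than the coverage target.
- *Costly outcomes.* Successful openings count toward the target, and failed ones are wasted.
- *Few periods.* The classifier can be updated only a fixed number of times.

Jacquillat and Li (2024) introduced this setting as *learning to cover*. They sample openings uniformly from a whitelist and model the failure probability after $N$ openings as $\varepsilon/(N+1)^r$ under perfect learning. They obtain a regret of $\Theta(m^{(1-r)/(1-r^T)})$, or $\Theta(m^{1/T})$ when $r=1$. The pool size enters only through technical conditions, such as $M=\Omega(m^{3/2})$. We let the decision-maker choose which facilities to open, and treat the pool as a resource.

#### Contributions.

We first show that a large pool improves the learning curve itself (Section 3). For linear classifiers, every pool contains a random cluster of order $m$ facilities in which the curve $1/(N+1)$ is multiplied by a factor of order $(m/M)^{1/\lfloor d/2\rfloor}$. A small set of guard facilities must be tested first.

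Our main result gives the minimax regret under three forms of the coverage target (Section 4). The factor above is gained $T-1$ times under expected coverage and $T-2$ times under guaranteed coverage. Under a chance constraint, it either removes the polynomial regret or has no effect on its exponent. The upper bounds hold for every pool, and the lower bounds hold for every adaptive randomized policy.

We then extend the expected-coverage rate to noisy outcomes (Section 5) and turn to general classifiers (Section 6). Under a covering-number condition, the optimal regret is $\Theta\big(\frac mM M^{(1-r)/(1-r^T)}\big)$. The exponent of Jacquillat and Li thus arises as a minimax exponent without a postulated learning curve, and it applies to the pool size.

## 2. Literature Review

The closest work is Jacquillat and Li (2024), from which we take the decision environment, the asymptotic regime and the fully-learned benchmark. They suggest other selection rules and other coverage targets as research directions. Our schedules follow their deterministic approximation, which resembles the grids used in batched bandits (Perchet et al. 2016). Our results do not contradict theirs, because we drop their sampling assumption.

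Our objective relates to learning models that charge only for errors, such as auditing (Sabato et al. 2013) and self-directed learning (Goldman and Sloan 1994). Diakonikolas et al. (2023) label 99% of any linearly separable pool with a number of mistakes independent of its size, using feedback after each prediction. Active search seeks positive examples under a prior, in batches (Jiang et al. 2018) or up to a target (Jiang et al. 2019). Dughmi et al. (2026) characterize the difficulty of finding a first positive. We study instead the trade-off between a finite horizon and the size of the pool.

Pool size has other effects elsewhere. Unlabeled data can reduce the label complexity of active learning (Dasgupta 2005), and Sharma (2026) asks when pools can replace membership queries. Gaucher (2020) studies a sequential nonparametric bandit in which each arm is pulled at most once. There, the regret *increases* with the ratio of pool to budget.

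Our tools come from discrete geometry: nets (Haussler and Welzl 1987), simplicial partitions and shallow cuttings (Matoušek 1992a,b), and packing arguments (Chazelle and Welzl 1989, Haussler 1995). Lemma 1 is a standard homogeneity statement in the spirit of Alon et al. (2005). We apply shallow cuttings to low-depth points as do Chan and Har-Peled (2023). Our hard pool is a product of Dasgupta's circle example, and the finite geometries in Section 6 follow Alon et al. (1987). To our knowledge, the guarded clusters and the multi-period bounds built on them are new.

## 3. The online learning and optimization setting

### 3.1. The decision-making and learning environment

The pool $\mathcal F$ contains $M$ facilities with known features $x_1,\dots,x_M\in\mathbb R^d$, where $d\ge2$. There are $T\ge 2$ periods. In each one, the decision-maker opens any set of unopened facilities and then observes their outcomes. Decisions may depend on past outcomes and on a random seed.

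A *halfspace set* is a set of the form $\{i\in\mathcal F:\langle w,x_i\rangle>\tau\}$.

**Assumption 1 (Linear classifier).** The facilities that fail if opened form an unknown halfspace set $H$, fixed before the seed is drawn.

**Assumption 2 (Feasibility).** The set $H$ is *admissible*, meaning that $|H|\le(1-\xi)M$ for a known $\xi\in(0,1)$.

**Assumption 3 (Asymptotic regime).** As $m\to\infty$, $M=\Theta(m^{1+\omega})$ for a fixed $\omega>0$.

Assumption 1 is a case of perfect learning, which we relax in Section 5.2. We make no assumption on the distribution of features or on margins.

Let $O_t$ be the set opened by the end of period $t$, with $O_0=\emptyset$. Let $B=|O_T\setminus H|$ and $F=|O_T\cap H|$ count successes and failures. Throughout,
$$D=\lfloor d/2\rfloor .$$
Asymptotic constants may depend on all fixed parameters, but not on the features. We write $\widetilde\Theta(f)$ for a quantity that is both $\Omega(f)$ and $O(f\log m)$.

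### 3.2. A learning curve that improves with the pool

We seek a cluster $S$ large enough to meet the target, together with a small set $W$ of guards. A failure set should rarely enter the cluster without also hitting a guard. The parameter $\ell$ below equals 1 except under noise.

**Proposition 1 (Guarded cluster).** *There is a constant $C_0=C_0(d)>1$ with the following property. Let $P$ be a set of $n$ facilities, and let $L,\ell,s$ be positive integers with $s\le n$. Put $\bar\rho=\lceil (n/s)^{1/(DL)}\rceil$, and assume that $2\bar\rho\ell\le s$. There is a random pair $(S,W)$ of subsets of $P$, with $|S|=s$ and $|W|\le L\bar\rho\ell$, such that every halfspace set $H$ satisfies*
$$\mathbb P\big(H\cap S\ne\emptyset,\ |H\cap W|<\ell\big)\le\varepsilon:=C_0^L\,(s/n)^{1/D}.$$

The proof (in EC.1) alternates two steps $L$ times. Random guards eliminate the halfspaces that contain many candidates, and a shallow cutting then isolates a subset that avoids most of the others. Without guards, a simplicial partition gives only the exponent $1/d$.

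**Corollary 1 (Learning curve).** *Order $S$ uniformly at random, and let $Q$ contain its first $N<s$ facilities. For every halfspace set $H$,*
$$\mathbb P\big(\text{facility }N+1\text{ is in }H,\ |H\cap W|<\ell,\ |H\cap Q|<\ell\big)\le\frac{\varepsilon\ell}{N+1}.$$

With $\ell=1$, this has the form postulated by Jacquillat and Li with $r=1$. The coefficient $\varepsilon$ now vanishes polynomially as the pool grows.

## 4. The Core Model: Linear Classifiers

### 4.1. Problem formulation and benchmarks

We consider three formulations. Each constraint must hold for every admissible halfspace set.

$$
\begin{aligned}
\text{Expected coverage:}\quad&\min\{A-m\ :\ |O_T|\le A,\ \ \mathbb E[B]\ge m\},&&(\mathcal P^{\rm E})\\
\text{Guaranteed coverage:}\quad&\min\{\max\nolimits_H\mathbb E|O_T|-m\ :\ B\ge m\text{ almost surely}\},&&(\mathcal P^{\rm G})\\
\text{Chance constraint:}\quad&\min\{A-m\ :\ |O_T|\le A,\ \ \mathbb P(B\ge m)\ge1-\delta\}.&&(\mathcal P^{\rm C})
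\end{aligned}
$$

They are the counterparts of the deterministic approximation, the dynamic program (with $\delta=0$), and the main problem of Jacquillat and Li. We take $\delta=m^{-\beta}$ with $\beta>0$. We denote by $\mathrm{Reg}^{\rm E}$, $\mathrm{Reg}^{\rm G}$ and $\mathrm{Reg}^{\rm C}$ the largest optimal values over all pools of size $M$.

#### Benchmarks.

The fully-learned benchmark opens exactly $m$ facilities, so these values are minimax regrets.

A *whitelist policy* fixes its batch sizes in advance. It draws each batch uniformly from a history-dependent whitelist of at least $\xi'M$ unopened facilities, for a constant $\xi'>0$. This mirrors Assumptions 1 and 2 of Jacquillat and Li.

**Proposition 2.** *For every $\omega>0$, there are pools on which every whitelist policy has regret $\Omega(m^{1/T})$ in $(\mathcal P^{\rm E})$.*

### 4.2. An algorithm with minimax-optimal regret

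We first divide the pool into a bounded number of regions, one of which is free of failures.

**Lemma 1 (Regions).** *The pool can be partitioned into $g_0=O(1)$ regions $P_1,\dots,P_{g_0}$, each of size $\Omega(M)$, such that every admissible halfspace set is disjoint from at least one region.*

We call a region *clean* as long as no failure has been observed in it. By Lemma 1, a clean region always exists.

> **Algorithm 1 (Guarded pilots).**
>
> **Input:** an integer $L$, a schedule $n_1\le\dots\le n_{T-1}\le m/(4g_0)$, and a final count $A$.
>
> **Initialization:** In each region $P_g$, draw $(S_g,W_g)$ from Proposition 1 with $s=2m$ and $\ell=1$. Order $S_g$ uniformly at random, and let $Q_{g,t}$ contain its first $n_t$ facilities.
>
> **1. Pilot.** In each period $t\le T-1$ and each clean region, open the unopened facilities of $W_g\cup Q_{g,t}$.
>
> **2. Expand.** In period $T$, choose a clean region. Open the remaining facilities of its cluster, in order, until the total number of openings reaches $A$.

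For $(\mathcal P^{\rm G})$ and $(\mathcal P^{\rm C})$, the ordering and the final count are adjusted in EC.2. Define
$$\gamma_j=\frac1T\left(1-\frac{j\,\omega}{D}\right).$$

**Theorem 1.** *Under Assumptions 1–3:*

1. $\mathrm{Reg}^{\rm E}=\Theta(m^{\gamma_{T-1}})$ *if* $\gamma_{T-1}>0$;
2. $\mathrm{Reg}^{\rm G}=\widetilde\Theta(m^{\gamma_{T-2}})$ *if* $\gamma_{T-2}>0$;
3. $\mathrm{Reg}^{\rm C}=\widetilde\Theta(m^{1/T})$ *if* $\omega<\beta D$.

*In each case, the regret is $O(\log m)$ if the inequality is strictly reversed. In the first two cases, it is at most $m^{o(1)}$ if the exponent is zero.*

*Sketch of the proof.* The details are in EC.2. With $n_T=2m$, Corollary 1 gives
$$\mathbb E[F]\le\sum_{g}\Big(|W_g|+n_1+\varepsilon\sum_{t=1}^{T-1}\frac{n_{t+1}-n_t}{n_t+1}\Big).\tag{1}$$
For an expected cost of $R$ per period, the pilot can therefore grow by a factor $R/\varepsilon$ in each period.

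**Lemma 2 (Upper bound).** *Algorithm 1 and its variants achieve the upper bounds of Theorem 1.*

For the lower bounds, we use $D$ periodic covariates. Let $q\in[M,2M)$ and $k_0\ge2/(1-\xi)$ be powers of two, with $k_0$ fixed. Give facility $i$ a position $z_i\in\{1,\dots,q\}^D$ and the features
$$x_i=\big(\cos(2\pi z_{ij}/q),\ \sin(2\pi z_{ij}/q)\big)_{j\le D},$$
padded with a zero if $d$ is odd. For each coordinate $j$ and each interval $I$, the *slab* $H(j,I)=\{i:z_{ij}\in I\}$ is a halfspace set.

Split $\{1,\dots,q\}$ into $k_0$ equal *base intervals*, and let $\lambda=(m/(8M))^{1/D}$. Call $U\subseteq\{1,\dots,q\}$ *thin* if $|U|\le\lambda q$ and $U$ is a union of at most $m/\log^2m$ intervals.

**Lemma 3 (Hard pool).** *For large $m$, the positions can be chosen so that:*

*(a) $H(j,I)$ is admissible whenever $I$ lies in a base interval;*

*(b) for all thin $U_1,\dots,U_D$ and every set $O$ of at least $3m/4$ facilities, some coordinate $j$ satisfies $|\{i\in O:z_{ij}\notin U_j\}|\ge m/(4D)$.*

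A policy with small regret cannot open many facilities in slabs that it has not tested. We show that this confines most of its openings to a thin set in each coordinate, contradicting (b).

**Lemma 4 (Lower bound).** *The lower bounds of Theorem 1 hold on the pool of Lemma 3. The bound $\Omega(m^{1/T})$ for $(\mathcal P^{\rm C})$ also holds when $\delta=0$, for every $\omega$.*

Lemmas 2 and 4 prove the theorem. ∎

## 5. Implications and extensions

### 5.1. Discussion of results and managerial implications

Table 1 reports the exponents at the pool size $M=m^{3/2}$ used by Jacquillat and Li.

**Table 1.** Regret exponents for $\omega=1/2$. A zero denotes subpolynomial regret.

| | $T=2$ | $T=3$ | $T=4$ |
|---|---|---|---|
| Jacquillat and Li, $r=1/2$ | 2/3 | 4/7 | 8/15 |
| Jacquillat and Li, $r=1$; whitelist lower bound | 1/2 | 1/3 | 1/4 |
| Expected coverage, $d=2,3$ | 1/4 | 0 | 0 |
| Expected coverage, $d=4,5$ | 3/8 | 1/6 | 1/16 |
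| Guaranteed coverage, $d=2,3$ | 1/2 | 1/6 | 0 |
| Guaranteed coverage, $d=4,5$ | 1/2 | 1/4 | 1/8 |

*Candidates substitute for periods.* Under expected coverage, the regret is subpolynomial exactly when $\omega\ge D/(T-1)$. The pool needed grows with the number of features.

*Reliability has a threshold.* Clustering makes costly errors rarer, but does not make them smaller. With a fixed budget and a chance constraint, it helps only once their probability falls below $\delta$. Past that point, two periods suffice.

*Randomization is necessary.* A deterministic policy with regret $R$ in any of the three formulations solves $(\mathcal P^{\rm C})$ with $\delta=0$ and budget $m+R$. By Lemma 4, its worst-case regret is $\Omega(m^{1/T})$ for every $\omega$.

*Managerial insights.* A representative pilot spends its failures on the whole market, most of which will never be used. When candidates are abundant, expected waste is lower if the pilot covers a few narrow segments, each large enough to meet the target. The guards test for threats to each segment before expansion.

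### 5.2. Robustness to imperfect learning

Suppose that outcomes are independent. Facilities outside $H$ succeed with probability $\eta$, and those in $H$ succeed with arbitrary probabilities at most $\eta-\Delta$. The constants $0<\Delta\le\eta\le1$ are known. The regret in $(\mathcal P^{\rm E})$ becomes $A-m/\eta$.

**Theorem 2.** *If $\gamma_{T-1}>0$, the minimax regret with noisy outcomes is $\widetilde\Theta(m^{\gamma_{T-1}})$.*

The policy drops a region when some halfspace shows a significant excess of failures (EC.3).

## 6. General Environment: Beyond Linear Classifiers

### 6.1. Problem formulation

We now let $H$ be a random admissible set with an arbitrary known law. We consider $(\mathcal P^{\rm E})$, with the expectation also taken over $H$. Assumption 1 is replaced by a similarity condition with parameters $r,\Lambda>0$.

**Assumption 4 (Similarity).** For each $\sigma\in(0,1]$, the pool can be partitioned into at most $\Lambda\sigma^{-1/r}$ groups, such that any two facilities in a group have different outcomes with probability at most $\sigma$.

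Let $\phi=1/(1+r+\dots+r^{T-1})$, which equals $(1-r)/(1-r^T)$ when $r\neq1$.

### 6.2. Tight regret bounds

**Theorem 3.** *Under Assumptions 2–4, the optimal regret is $O\big(\frac mM M^{\phi}+\log m\big)$. If $(1+\omega)\phi>\omega$ and $\Lambda$ is a large enough constant, some law satisfying these assumptions has optimal regret $\Omega\big(\frac mM M^{\phi}\big)$.*

The quantity $M^\phi$ is the regret rate of Jacquillat and Li for a target of size $M$. The policy (in EC.4) plans a rollout over the whole pool and executes a random share of order $m/M$ of that plan.

A family $\mathcal H$ of admissible sets has *dual shatter exponent* $v$ if any $k$ of its members split the pool into $O(k^v)$ classes. Every class of finite VC dimension has a finite exponent.

**Corollary 2.** *If $\mathcal H$ has dual shatter exponent $v>1$, a single policy achieves the upper bound of Theorem 3 with $r=1/v$ for every $H\in\mathcal H$. In particular, two periods give regret $O(mM^{-1/(v+1)}+\log m)$.*

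**Proposition 3.** *For every integer $v\ge2$ and every $\omega<v$, there are families with dual shatter exponent $v$ whose two-period regret is $\Omega\big(\min\{\sqrt m,\ mM^{-1/(v+1)}\}\big)$.*

The two-period bound of Corollary 2 is thus tight when $(v-1)/2\le\omega<v$. Moreover, the gain in Theorem 1 depends on real geometry. Halfplanes have dual shatter exponent 2 and two-period regret $\Theta(m^{1/4})$ at $M=m^{3/2}$, whereas other families with that exponent still incur $\Omega(\sqrt m)$.

## 7. Conclusion

A larger candidate pool reduces the cost of learning, even though it supplies no outcomes and does not improve the benchmark. For linear classifiers, we determined the regret exponent in every fixed dimension and horizon, and showed how it depends on the form of the coverage target.

Several questions remain. A logarithmic gap is left in Theorem 2 and in the last two cases of Theorem 1, and the boundary $\omega=\beta D$ is not covered. We do not know whether the $O(\log m)$ bounds can be made constant, or the exact rate for a given dual shatter exponent when $T\ge3$. Finally, our constants grow quickly with $d$, and we have not addressed the running time needed to sample guarded clusters.

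---

# Electronic Companion

Asymptotic statements are for sufficiently large $m$.

## EC.1. Appendix to Section 3

Each halfspace set can be defined by a hyperplane that contains no feature vector, and there are finitely many such sets. A small perturbation of the features therefore preserves all of them. We may thus assume general position in Proposition 1 and in the upper bounds.

A hyperplane *crosses* a set if the set has points strictly on both sides of it. We use three published results, whose constants depend only on $d$.

**Fact 1 (Shallow cuttings; Matoušek 1992b).** Take $n$ non-vertical hyperplanes in $\mathbb R^d$ and $1\le h\le n$. The points lying above at most $h$ of them can be covered by $O((n/h)^{D})$ possibly unbounded simplices, each crossed by at most $h$ of the hyperplanes.

**Fact 2 (Partitions; Matoušek 1992a).** For $2\le s<n$, any $n$ points in $\mathbb R^d$ can be partitioned into classes with sizes in $[s,2s)$, so that every hyperplane crosses $O((n/s)^{1-1/d})$ classes.

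**Fact 3 (Nets; Haussler and Welzl 1987).** For every finite $S\subset\mathbb R^d$ and $2\le n\le|S|$, there is a *net* $Q\subseteq S$ of size $n$ such that every halfspace missing $Q$ contains $O(|S|(\log n)/n)$ points of $S$.

We also use a leave-one-out bound, as in Haussler et al. (1994). For a uniformly random ordering of a finite set and any subset $H$,
$$\mathbb P(\text{element }N+1\text{ is in }H,\text{ and fewer than }\ell\text{ of the first }N\text{ are})\le\frac{\ell}{N+1}.\tag{2}$$
To see this, condition on the set of the first $N+1$ elements. The event requires that at most $\ell$ of them lie in $H$ and that one of these comes last.

### EC.1.1. Proof of Proposition 1

**Lemma EC.1.** *There is $C_1=C_1(d)\ge1$ with the following property. Let $\Gamma$ be a finite multiset of halfspace sets, let $\rho\ge1$, and let $|P|\ge2\lceil\rho\rceil\ell$. There are $W,P'\subseteq P$, with $|W|=\lceil\rho\rceil\ell$ and $|P'|\ge|P|/(C_1\rho^D)$, such that at most $6|\Gamma|/\rho$ members of $\Gamma$ satisfy both $H\cap P'\ne\emptyset$ and $|H\cap W|<\ell$.*

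*Proof.* Given $W$, let $\Gamma'=\{H\in\Gamma:|H\cap W|<\ell\}$. The *depth* of a facility is the number of members of $\Gamma'$ that contain it.

Sum (2) over $\Gamma$ with $N=\lceil\rho\rceil\ell$. This shows that, for some $W$ of size $N$, the average depth over $P\setminus W$ is at most $|\Gamma|/\rho$. Fix this $W$ and put $h=2|\Gamma|/\rho$. By Markov's inequality, the set $P_0$ of facilities of $P$ with depth at most $h$ satisfies $|P_0|\ge|P|/4$. If $h<1$, take $P'=P_0$.

Otherwise, pick $o\in P_0$ and place the origin at $x_o$. At most $h$ members of $\Gamma'$ contain $o$. Each of the other members, say $n'$ in number, has the form $\{i:\langle a,x_i\rangle>1\}$. If $n'\le h$, take $P'=P_0$ again.

In the remaining case, choose coordinates so that at least half of $P_0\setminus\{o\}$ has a positive last coordinate. Map these points by
$$x\mapsto y=\big(x^{(1)}/x^{(d)},\dots,x^{(d-1)}/x^{(d)},\,-1/x^{(d)}\big).$$
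The condition $\langle a,x\rangle>1$ becomes $y^{(d)}>-a_d-\sum_{k<d}a_ky^{(k)}$. We obtain $n'$ non-vertical hyperplanes, and each mapped point lies above at most $h$ of them. They can be perturbed into general position without changing the side of any mapped point.

Since $n'/h\le\rho$, Fact 1 covers the mapped points with $O(\rho^D)$ simplices. Let $P'$ consist of $o$ and the facilities mapped into the most populated simplex. Then $|P'|\ge|P|/(C_1\rho^D)$ for a suitable $C_1$.

Fix a facility $i$ in that simplex, if there is one. A member of $\Gamma'$ that meets $P'$ contains $o$, contains $i$, or has a hyperplane that crosses the simplex. There are at most $3h=6|\Gamma|/\rho$ such members. ∎

*Proof of Proposition 1.* Set $C_0=6C_1$. If $n/s\le C_1^L$, then $\varepsilon\ge1$ and there is nothing to prove. Otherwise, define $\rho\ge1$ by $(C_1\rho^D)^L=n/s$, so that $\lceil\rho\rceil\le\bar\rho$.

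There are finitely many pairs $(S,W)$ and finitely many halfspace sets. By the minimax theorem, it suffices to find a deterministic pair that meets the bound against any given distribution of $H$. By continuity, we may take this distribution to be uniform on a finite multiset $\Gamma_0$.

Starting from $P^{(0)}=P$, apply Lemma EC.1 to $(P^{(k-1)},\Gamma_{k-1})$ to obtain $W^{(k)}$ and $P^{(k)}$, for $k=1,\dots,L$. Let $\Gamma_k$ contain the members of $\Gamma_{k-1}$ that meet $P^{(k)}$ and contain fewer than $\ell$ elements of $W^{(k)}$. The lemma applies at each stage because $|P^{(k)}|\ge n/(C_1\rho^D)^k\ge s\ge2\bar\rho\ell$.

Take $S\subseteq P^{(L)}$ of size $s$, and $W=\bigcup_kW^{(k)}$. Every member of $\Gamma_0$ with $H\cap S\ne\emptyset$ and $|H\cap W|<\ell$ belongs to $\Gamma_L$. Finally,
$$|\Gamma_L|/|\Gamma_0|\le(6/\rho)^L=6^LC_1^{L/D}(s/n)^{1/D}\le\varepsilon.\qquad∎$$

### EC.1.2. Proof of Corollary 1

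The event requires $H\cap S\ne\emptyset$ and $|H\cap W|<\ell$. Condition on such a pair $(S,W)$, apply (2), and use Proposition 1. ∎

## EC.2. Proofs from Section 4

### EC.2.1. Proof of Lemma 1

Apply Fact 2 with $s=\lfloor cM\rfloor$. A class that contains both a success and a failure is crossed by the boundary of $H$. These classes contain $O(c^{1/d}M)$ facilities in total, which is less than $\xi M$ for a small constant $c$. Hence some successful facility lies in a class without failures. ∎

### EC.2.2. Proof of Lemma 2

Let $\varepsilon$ be the largest value given by Proposition 1 across regions. We use two tunings of $L$ and of a scale $R$.

- *Polynomial tuning.* For $0<a\le1/2$, take $R=m^a$ and $L=\lceil\omega/(Da)\rceil$. Then $|W_g|=O(R)$ and $\varepsilon=O(m^{-\omega/D})$.
- *Logarithmic tuning.* For a small $a>0$, take $R=1$ and $L=\lceil a\log m\rceil$. Then $\bar\rho=O(1)$, $|W_g|=O(\log m)$ and $\varepsilon=O(m^{-\omega/D+a\log C_0})$.

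In both cases, Proposition 1 applies and $\varepsilon\le1$. For $t\le T-1$, set
$$n_t=\big\lfloor\min\{R^t/\varepsilon^{t-1},\ m/(4g_0)\}\big\rfloor.$$
At most $m/2$ facilities are opened before period $T$. Moreover,
$$\frac{\varepsilon\, n_{t+1}}{n_t+1}\le R\quad(t\le T-2),\qquad \frac{m}{n_{T-1}+1}\le\frac{m\varepsilon^{T-2}}{R^{T-1}}+4g_0.\tag{3}$$

*Expected coverage.* Period 1 causes at most $|W_g|+n_1$ failures in region $g$. A failure there in period $t+1$ occupies a position in $(n_t,n_{t+1}]$ and requires that $H$ miss $W_g\cup Q_{g,t}$. By symmetry and Corollary 1, each position contributes at most $\varepsilon/(n_t+1)$ in expectation. This proves (1). With (3), we obtain, for every $A\in[m,2m]$,
$$\mathbb E[F]=O\Big(\max_g|W_g|+R+\frac{m\varepsilon^{T-1}}{R^{T-1}}\Big).$$
Since $B=A-F$, it suffices to let $A-m$ be this bound, rounded up.

If $\gamma_{T-1}>0$, the polynomial tuning with $a=\gamma_{T-1}$ gives $O(m^{\gamma_{T-1}})$. If $\gamma_{T-1}=0$, it gives $O(m^a)$ for every $a>0$. If $\gamma_{T-1}<0$, the logarithmic tuning with $a$ small enough gives $m\varepsilon^{T-1}=O(1)$, hence regret $O(\log m)$.

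*Guaranteed coverage.* Begin the ordering of $S_g$ with a net of size $n_{T-1}$, in uniformly random order. Applying (2) within the net shows that the number $F'$ of failures before period $T$ has mean $O(\max_g|W_g|+R)$.

If a region is clean after period $T-1$, then $H$ misses its net. By Fact 3, its cluster contains at most $b=O(m\log m/n_{T-1})$ failures. Set $A=m+b+F'$. When $b\le m$, the cluster has enough unopened facilities to reach this count, because all its opened facilities are successes. Then $B\ge m$ surely. By (3), the regret is
$$b+\mathbb E[F']=O\Big(\max_g|W_g|+R+\Big(\frac{m\varepsilon^{T-2}}{R^{T-1}}+1\Big)\log m\Big).$$
The same three choices, with $\gamma_{T-2}$ in place of $\gamma_{T-1}$, give the claimed bounds. In each case, $b=o(m)$.

*Chance constraint with $\omega>\beta D$.* Use the logarithmic tuning with $a$ small enough that $g_0\varepsilon\le\delta$, and set $n_t=0$ for all $t\le T-1$. With probability at least $1-\delta$, every region whose guards succeed has a cluster without failures. On this event, $F\le\sum_g|W_g|=O(\log m)$. A budget of $m+O(\log m)$ therefore suffices.

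*Chance constraint with any $\delta\ge0$.* Use no guards and arbitrary clusters $Q_{g,T}=S_g$ of size $2m$. For $t=T-1,\dots,1$, let $Q_{g,t}$ be a net of $Q_{g,t+1}$ of size $\lceil m^{t/T}\rceil$. By Fact 3, a clean region incurs $O(m^{1/T}\log m)$ failures in the next period. Thus $F=O(m^{1/T}\log m)$ surely. ∎

### EC.2.3. Proof of Lemma 3

Draw the positions independently and uniformly. By Hoeffding's inequality, with probability tending to one, the slab of every base interval contains at most $2M/k_0\le(1-\xi)M$ facilities. This gives (a).

For fixed thin sets, the number of positions in $U_1\times\dots\times U_D$ is binomial with mean at most $M\lambda^D=m/8$. It reaches $m/2$ with probability at most $(e/4)^{m/2}$. The number of tuples of thin sets is at most $q^{2Dm/\log^2m}=e^{o(m)}$.

With probability tending to one, every such product therefore contains fewer than $m/2$ facilities. At least $m/4$ members of $O$ then lie outside it, which gives (b). ∎

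### EC.2.4. Proof of Lemma 4

For a given seed, let $O^0_1\subseteq\dots\subseteq O^0_T$ be the sets opened when $H=\emptyset$, and let $O_0^0=\emptyset$. We call this the *null run*. If $H\cap O^0_t=\emptyset$, the run under $H$ with the same seed has $O_{t+1}=O^0_{t+1}$.

Suppose that $\mathbb E[F]\le R$ for each part of a partition of the pool into $k$ failure sets. Let $X$ count the facilities of $O^0_{t+1}$ that lie in parts disjoint from $O^0_t$. Summing the failures over the $k$ parts gives
$$\mathbb E[X]\le kR.\tag{4}$$
We also note that $\lambda q\ge m/8$.

**Step 1: a common bound for $(\mathcal P^{\rm E})$ and $(\mathcal P^{\rm G})$.** Let $t^*=T-1$ for the first problem and $t^*=T-2$ for the second. Suppose that a feasible policy has regret at most $R=cm^{\gamma_{t^*}}$, where $\gamma_{t^*}>0$ and $c$ is small. In both problems, $\mathbb E[F]\le R$ for every admissible $H$. Below, the constants $C$ do not depend on $c$.

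Put $\bar R=2DTR$. Let $\kappa$ be the smallest power of two that is at least $2T\bar R/\lambda$, and let $k_t=k_0\kappa^t$. Since $\kappa\le CRm^{\omega/D}$,
$$k_{t^*}R^{T-t^*}\le CR^Tm^{t^*\omega/D}=Cc^Tm.\tag{5}$$
In particular, $k_{t^*}\le q$. For $t\le t^*$, split $\{1,\dots,q\}$ into $k_t$ equal *level-$t$ intervals*. These partitions are nested. Let $U_{j,t}$ be the union of the level-$t$ intervals that contain $z_{ij}$ for some $i\in O^0_t$, and let
$$X_{j,t}=|\{i\in O^0_{t+1}:z_{ij}\notin U_{j,t}\}|.$$
By (4) and Markov's inequality, with probability at least $1/2$,
$$X_{j,t}\le\bar Rk_t\qquad\text{for all }j\le D,\ 0\le t\le t^*.\tag{6}$$
We have $U_{j,0}=\emptyset$ and $|U_{j,t+1}|\le|U_{j,t}|+X_{j,t}\,q/k_{t+1}$. So (6) implies $|U_{j,t^*}|\le T\bar Rq/\kappa\le\lambda q/2$.

**Step 2: expected coverage.** The variable $A-|O^0_T|$ is nonnegative with mean at most $R=o(m)$. Hence some seed satisfies both (6) and $|O^0_T|\ge3m/4$.

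By (5), $k_{T-1}=O(m/R)\le m/\log^2m$, so each $U_{j,T-1}$ is thin. Lemma 3 gives a coordinate $j$ with
$$m/(4D)\le X_{j,T-1}\le\bar Rk_{T-1}\le Cc^Tm.$$
This is a contradiction for small $c$.

**Step 3: guaranteed coverage.** The variable $|O^0_T|-m$ is nonnegative with mean at most $R$. Fix a seed for which (6) holds, $|O^0_T|\le m+4R$, and $B\ge m$ for all the finitely many admissible $H$.

Let $U_j=U_{j,T-2}\cup\{z_{ij}:i\in O^0_{T-1}\}$. It is a union of at most $k'=(1+\bar R)k_{T-2}$ intervals, and $k'=O(m/R)$ by (5). Its size is at most $\lambda q/2+k'\le\lambda q$, so it is thin.

Its complement splits into at most $k'+k_0$ intervals $I$, each inside a base interval. Each slab $H(j,I)$ misses $O^0_{T-1}$, so the run under it opens exactly $O^0_T$. Coverage then forces $|H(j,I)\cap O^0_T|\le4R$. By Lemma 3 and (5),
$$m/(4D)\le4R(k'+k_0)\le Cc^Tm,$$
which is again a contradiction.

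**Step 4: chance constraint.** Suppose that the budget $m+R$ is feasible, with $R=\lfloor cm^{1/T}\rfloor$. Give weight $1/|I|$ to each interval $I$ that lies inside a base interval. The total weight is at most $q(1+\log q)$.

For a given seed, call $I$ *fatal in coordinate $j$* if $B<m$ under $H(j,I)$. Let $\Phi_j$ be the total weight of these intervals. If $\omega<\beta D$ or $\delta=0$, then
$$\mathbb E[\Phi_j]\le\delta q(1+\log q)=o(\lambda q).$$
Fix a seed with $|O^0_T|\ge m$ and $\Phi_j\le\lambda q/(8T)$ for all $j$.

Fix $j$ and identify facilities with their $j$th coordinates, counted with multiplicity. An interval inside a base interval is fatal if it misses $O^0_t$ and contains more than $R$ facilities of $O^0_{t+1}$, because it causes more than $R$ failures.

We construct, for $t=0,\dots,T-1$, at most $k_0(2R+1)^t$ disjoint *gaps*. Each gap is an interval inside a base interval that misses $O^0_t$. For $t=0$, the gaps are the base intervals.

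Consider a gap $[u,v]$ at stage $t$, with $n$ elements and midpoint $\mu=\lfloor(u+v)/2\rfloor$. Its *left fringe* is the set of $a\in[u,\mu]$ such that $[a,\mu]$ contains more than $R$ facilities of $O^0_{t+1}$. This is an initial segment of the gap. Define the *right fringe* in $[\mu,v]$ symmetrically. The fringes have two properties.

- For each $a$ in the left fringe, all intervals $[a,a']$ with $a'\in[\mu,v]$ are fatal. There are at least $n/2$ of them, each of weight at least $1/n$. So the left fringe has size at most twice the fatal weight inside the gap, and the same holds on the right. The fringes at stage $t$ therefore have total size at most $4\Phi_j$.
- Outside its fringes, the gap contains at most $2R$ facilities of $O^0_{t+1}$.

Delete both fringes from every gap. If $t<T-1$, also delete the positions of these at most $2R$ facilities. This leaves at most $2R+1$ intervals per gap, which are the gaps of stage $t+1$.

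Let $U_j$ be the set of all deleted positions, and let $k'=k_0(2R+1)^{T-1}=O(m^{1-1/T})$. Then $|U_j|\le4T\Phi_j+k'\le\lambda q$. Its complement is a union of at most $k'$ intervals, so $U_j$ is thin. At most $2Rk'\le Cc^Tm$ facilities of $O^0_T$ have their $j$th coordinate outside $U_j$. This holds for every $j$, contradicting Lemma 3 for small $c$. ∎

### EC.2.5. Proof of Proposition 2

Place the facilities at distinct points of a circle. Consider a whitelist policy with regret $R\le m$, and let $N_t=|O_t|$. Split the pool into $k=\lceil C(N_t+1)\rceil$ arcs of at most $2M/k$ facilities each, where $C=\max\{4/\xi',\,2/(1-\xi)\}$. The arcs are admissible halfspace sets.

The arcs that meet $O^0_t$ contain at most $\xi'M/2$ facilities. Hence at least half of the next whitelist of the null run lies in other arcs. By (4), $(N_{t+1}-N_t)/2\le kR$. It follows that $N_{t+1}+1=O\big((R+1)(N_t+1)\big)$. Since $N_0=0$ and $N_T\ge m$, we get $R=\Omega(m^{1/T})$. ∎

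## EC.3. Proof of Theorem 2

Here $F=|O_T\cap H|$ counts the openings in $H$.

*Lower bound.* Let the facilities in $H$ always fail, so that $\mathbb E[B]=\eta\,\mathbb E|O_T\setminus H|$. A decision-maker with noiseless feedback can simulate these outcomes. Any feasible policy thus yields a feasible noiseless policy with the same budget and target $\lfloor m/\eta\rfloor$. Theorem 1 applies.

*Upper bound.* Run Algorithm 1 with target $\lceil m/\eta\rceil$, the polynomial tuning with $a=\gamma_{T-1}$, and $\ell=\lceil C\log m\rceil$. After period $t$, drop region $g$ if some halfspace set contains at least $\ell$ facilities of $W_g\cup Q_{g,t}$ and their success frequency is at most $\eta-\Delta/2$. A region is now clean until it is dropped. If all regions are dropped, spend the remaining budget arbitrarily.

We may draw all outcomes in advance, independently of the sets $W_g$ and $Q_{g,t}$. There are at most $(M+1)^{d+1}$ halfspace sets. By Hoeffding's inequality, a frequency over at least $\ell$ facilities deviates from its mean by $\Delta/2$ in a given direction with probability at most $e^{-\ell\Delta^2/2}$. For large $C$, with probability at least $1-1/m$, both of the following hold:

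- a region disjoint from $H$ is never dropped;
- every region that is clean after period $t$ has $|H\cap(W_g\cup Q_{g,t})|<\ell$.

The complementary event contributes $O(1)$ to $\mathbb E[F]$. By Corollary 1, the bound (1) holds up to this term with $\varepsilon\ell$ in place of $\varepsilon$. The bound on $|W_g|$ also grows by a factor $\ell$. Thus $\mathbb E[F]=O(m^{\gamma_{T-1}}\log m)$. We conclude from $\mathbb E[B]\ge\eta(A-\mathbb E[F])$. ∎

## EC.4. Proofs from Section 6

### EC.4.1. Proof of Theorem 3

**Upper bound.** Let $\theta=\max\{M^\phi,(M/m)\log m\}$. Define $u_0=1$ and $u_{t+1}=\min\{M,\theta u_t^r\}$. This sequence is nondecreasing. It stays at $M$ once it gets there, because $\phi+r\ge1$. Since $\theta^{1/\phi}\ge M$, we have $u_T=M$.

Let $s_t$ be the largest power of two that is at most $M/u_t$, and let $\sigma_t=(2T\Lambda/(\xi u_t))^r$. For $t\ge1$, we have $\sigma_t\le1$, and Assumption 4 at scale $\sigma_t$ gives at most $\xi u_t/(2T)$ groups.

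*Blocks.* The level-$T$ blocks are the singletons. For $t=T-1,\dots,1$, assign each level-$(t+1)$ block to the group, at scale $\sigma_t$, of one of its members. Within each group, merge these blocks into level-$t$ blocks of size $s_t$, and discard the remainder.

Each level discards at most $\xi M/(2T)$ facilities. The retained set $\mathcal F'$ therefore has at least $M/2$ facilities, and at least $\xi M/2$ successes for every admissible $H$. The probability of different outcomes is a pseudometric. The largest diameter $\Delta_t$ of a level-$t$ block satisfies $\Delta_T=0$ and $\Delta_t\le\sigma_t+2\Delta_{t+1}$, so $\Delta_t\le2^T\sigma_t$.

*Policy.* Activate each level-1 block independently with probability $\pi=16(2/\xi)^{T-1}m/M$. Give every block an independent, uniformly random *delegate* among its members. A block is *reached* if the level-1 block containing it is active and the delegates of all its strict ancestors succeed. In period $t$, open the delegates of the reached level-$t$ blocks, unless already opened. Stop once $A\le2m$ facilities have been opened.

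*Failures.* There are at most $2u_t$ level-$t$ blocks. Period 1 thus contributes at most $2\pi\theta$ expected failures. A failure in period $t+1$ requires an active level-1 block and a delegate whose outcome differs from that of its parent's delegate. This period contributes at most $2u_{t+1}\pi\Delta_t=O(\pi\theta)$. Hence $\mathbb E[F]=O(m\theta/M)$.

*Coverage.* Fix $H$, and let $V$ be the number of reached singletons. Let $a_t(i)$ be the fraction of successes in the level-$t$ block containing $i$. For $i$ uniform in $\mathcal F'$, the sequence $a_1,\dots,a_{T-1}$ is a martingale with mean at least $\xi/2$. Applying the conditional Jensen inequality backward in $t$ gives
$$\mathbb E[a_1\cdots a_{T-1}]\ge\mathbb E[a_1^{T-1}]\ge(\xi/2)^{T-1}.$$
Thus $\mathbb E[V\mid H]\ge\pi(M/2)(\xi/2)^{T-1}=8m$.

Given $H$, the variable $V$ is a sum of independent terms in $[0,s_1]$, and $s_1\le m/\log m$. By Chernoff's bound, $V\ge4m$ with probability at least $1-1/m$, in which case the budget is exhausted. Therefore $\mathbb E[B]\ge A-2-O(m\theta/M)$, which proves the upper bound.

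**Lower bound.** Now let $\theta=M^\phi$. Let $u_0\ge4/(1-\xi)$ be a fixed power of two. For $1\le t\le T-1$, let $u_t$ be the largest power of two that is at most $\theta^{1+r+\dots+r^{t-1}}$, and let $u_T=M$. Repeated halving gives nested partitions into $u_t$ blocks of size at most $2M/u_t$, with singletons at level $T$.

Mark one uniformly random level-0 block. Independently, for $1\le t\le T-1$, mark each level-$t$ block with probability $\sigma_t=u_t^{-r}$. Let $H'$ be the union of the marked blocks. By Hoeffding's inequality, $H'$ is admissible except with probability $e^{-\Omega(u_1)}=o(1/m)$. Let $H=H'$ when it is admissible, and $H=\emptyset$ otherwise.

To check Assumption 4, put $\sigma_T=0$. Two facilities in a level-$t$ block have different outcomes with probability at most $2T\sigma_{t+1}$. Given $\sigma$, use the blocks of the first level $t\ge0$ with $2T\sigma_{t+1}\le\sigma$. Either $t=0$ or $u_t<(2T/\sigma)^{1/r}$. So $\Lambda=\max\{u_0,(2T)^{1/r}\}$ suffices.

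Consider a feasible policy with regret $R\le m$, and run it against $H'$ within its budget. Then $\mathbb E[F]\le R+1$ and $\mathbb E|O_T|\ge m-1$. Let $V_t$ be the union of the level-$t$ blocks that meet $O_t$, and let $X_t=|O_{t+1}\setminus V_t|$.

The first $t$ periods reveal nothing about the mark of a level-$t$ block outside $V_t$. With $\sigma_0=1/u_0$, this gives $\sigma_t\mathbb E[X_t]\le R+1$ for $0\le t\le T-1$. Moreover, $V_0=\emptyset$, $V_T=O_T$ and $|V_{t+1}|\le|V_t|+2MX_t/u_{t+1}$. Since $\sigma_tu_{t+1}=\Omega(\theta)$,
$$m-1\le2M(R+1)\sum_{t=0}^{T-1}\frac1{\sigma_tu_{t+1}}=O\Big(\frac{M(R+1)}{\theta}\Big).$$
As $m\theta/M\to\infty$, we obtain $R=\Omega(m\theta/M)$. ∎

### EC.4.2. Proof of Corollary 2

We use the packing lemma (Haussler 1995; Matoušek 1999, Lemma 5.14). If a set system on $n$ elements has $O(k^v)$ traces on any $k$ elements, then any subfamily with pairwise symmetric differences larger than $\sigma n$ has $O(\sigma^{-v})$ members.

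Consider the uniform law on a finite multiset $\Gamma$ from $\mathcal H$. Apply the lemma to the ground set $\Gamma$ and the sets $\{H\in\Gamma:i\in H\}$ for $i\in\mathcal F$. Grouping the facilities around a maximal $\sigma/2$-separated subset verifies Assumption 4, with $r=1/v$ and $\Lambda$ independent of $\Gamma$.

By Theorem 3 and continuity, one budget of the claimed size allows $\mathbb E[B]\ge m$ against every law on $\mathcal H$. There are finitely many deterministic policies with that budget. The minimax theorem gives a randomized policy with $\mathbb E[B]\ge m$ for every $H\in\mathcal H$. ∎

### EC.4.3. Proof of Proposition 3

Let $R^*=\min\{\sqrt m,\,mM^{-1/(v+1)}\}$, which tends to infinity. Choose a prime $p\in[m/R^*,2m/R^*]$. Then $p\ge\sqrt m\ge R^*$ and $p^{v+1}\ge M$. Assign the facilities to points $z_i\in\mathbb F_p^v$, with at most $p$ facilities per point.

Let $\mathcal H$ contain the empty set, the $k_0$ parts of a balanced partition of the pool, and all admissible sets $H_{a,b}=\{i:\langle a,z_i\rangle=b\}$. Among $k$ hyperplanes, those through a given point are determined by their intersection, which at most $v$ of them define. Hence $\mathcal H$ has dual shatter exponent $v$.

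Draw $(a,b)$ uniformly from $\mathbb F_p^{v+1}$. Each point lies on the hyperplane with probability $1/p$, and these events are pairwise independent. Thus $\mathbb E|H_{a,b}|^2\le M+M^2/p^2$, so $H_{a,b}$ is inadmissible with probability $O(1/m)$.

Suppose that a two-period policy has regret at most $R=cR^*$. Define
$$Z=|O^0_2\cap H_{a,b}|\cdot\mathbf 1\{O^0_1\cap H_{a,b}=\emptyset\}.$$
We have $Z\le F$ when $H_{a,b}$ is admissible, and $Z\le2m$ always. Hence $\mathbb E[Z]\le R+O(1)$.

By (4), $\mathbb E|O^0_1|\le k_0R$. As in Step 2 of EC.2.4, $|O^0_2|\ge3m/4$ with probability tending to one. So with probability at least $1/3$, the seed satisfies both $|O^0_1|\le2k_0R$ and $|O^0_2|\ge3m/4$.

Fix such a seed. For small $c$, we have $|O^0_1|\le p/2$, and at most $2k_0Rp\le m/4$ facilities share a point with $O^0_1$. At least $m/2$ other facilities belong to $O^0_2$. Each contributes to $Z$ with probability at least $\frac1p(1-|O^0_1|/p)\ge\frac1{2p}$. Therefore $\mathbb E[Z]\ge m/(12p)\ge R^*/24$, a contradiction for small $c$. ∎
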